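# Thin Subgradient Sets Can Force Order n ln n Oracle Calls in Every Deterministic Search for a Descent Direction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relaxation subgradient methods find a descent direction by solving a system of inequalities on a subgradient set $G\subset\mathbb R^n$. Known estimates for this step depend on the relative thickness $M$ of the set and on the ratio $V$ of the lengths of its shortest and longest vectors. For large $n$, $M>1$ and $V\le 1/n$, we determine the necessary number of subgradients up to absolute constant factors. Let $\beta=2M/(M-1)$. If the oracle may return any violating subgradient, this number is $n+n\ln(1/V)/\ln\beta$, for deterministic and randomized algorithms. If it returns a most violating subgradient, the number for deterministic algorithms is $n+n\ln\min\{1/V,nM\}/\ln\beta$. The latter bound also holds for randomized algorithms when the oracle is allowed a relative error of $n^{-1/12}$. The main result is the lower bound for thin sets: flat sets need $O(n)$ subgradients, but every fixed $M>1$ requires order $n\ln n$. As a consequence, deterministic minimization of an unknown norm on a hyperplane, within any fixed factor, takes $\Theta(n\ln n)$ first-order oracle calls.

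**Keywords:** relaxation subgradient methods; space dilation; oracle complexity; lower bounds; optimization in relative scale

**MSC:** 90C25; 90C60; 65K10

## 1. Introduction

We consider the search for a descent direction of a convex, possibly nondifferentiable function $f$ on $\mathbb R^n$. Relaxation subgradient methods, which originate with Wolfe and Lemaréchal [1,2], make steps $x_{k+1}=x_k-\gamma_ks$ along a solution $s$ of the system

$$(s,g)>0\quad\forall g\in G. \tag{1}$$

Here, $(s,g)$ is the dot product and $G$ is a set of subgradients at or near $x_k$. The set is not given explicitly. A learning algorithm proposes a vector $s$ and, unless it solves (1), receives some $g\in G$ with $(s,g)\le0$.

There are two main approaches to obtaining fast algorithms for (1). The first uses only the separation of $G$ from the origin, measured by the ratio $V$ of the lengths of its shortest and longest vectors. It includes rescaling algorithms [3] and the center of gravity method [4,5], which needs $O(n\ln(2/V))$ subgradients.

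The second approach also uses the shape of $G$. If $G$ is flat, that is, lies in a hyperplane $(s^*,g)=1$, then (1) can be replaced by linear equations, and $n$ subgradients suffice. Krutikov and Petrova [6] combined this idea with Shor's space dilation [7] to treat sets in a layer $1\le(s^*,g)\le M$. Krutikov, Gutova, Tovbis, Kazakovtsev and Semenkin developed the method further. By [8] (Theorem 4), their algorithm with dilation parameter $\alpha=M/(M-1)$ stops no later than the first $k$ for which

$$\frac{4k(\alpha^2-1)}{nV^2(\alpha^{2k/n}-1)}<1. \tag{2}$$

For $M\le2$, this gives $O(n+n\ln(1/V)/\ln\alpha)$ iterations.

Our purpose is to establish how far any algorithm can improve on (2). Let $\beta=2\alpha$, let $n$ be large, and let $V\le1/n$. With arbitrary violating subgradients, we show that the optimal number of calls has order

$$n\left(1+\frac{\ln(1/V)}{\ln\beta}\right). \tag{3}$$

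Thus, (2) has the best possible order for $M\le 2$ in the model in which it was proved.

A minimization method, however, often has better information. If $f$ is polyhedral and $G=\partial f(x)$, then, for small $\gamma>0$, every subgradient at $x-\gamma s$ *minimizes* $(s,g)$ over $G$. With such subgradients, we show that the optimal deterministic number of calls has order

$$n\left(1+\frac{\ln\min\{1/V,\;nM\}}{\ln\beta}\right). \tag{4}$$

The dependence on $V$ can therefore be removed from (2), but a logarithm of the dimension must take its place.

The main contribution is the lower bound in (4) for thin sets. The closest earlier results are the $\Omega(n\ln(1/\varepsilon))$ bound of Nemirovsky and Yudin [9] and its distributional version by Braun, Guzmán and Pokutta [10]. Their hard functions have slopes that decrease geometrically from one scale to the next. In problem (1), this makes the layer thicker with each scale, so that bounded $M$ yields only $\Omega(n)$. Recent lower bounds for linear optimization oracles and linear separation [11,12] concern dimensions larger than the number of calls. The nearly quadratic bounds of [13,14] concern weaker oracles, which return only function values or membership. To our knowledge, no superlinear bound was known for bounded $M$ and most violating subgradients.

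The construction also applies to minimization in relative scale [15] and to the reduction of separation to linear optimization. The latter takes $O(n\ln(n/\varepsilon))$ calls at accuracy $\varepsilon$ [16]. We show that, for deterministic algorithms, the factor $\ln n$ is necessary even for symmetric bodies and a constant multiplicative gap.

Section 2 defines the model, and Section 3 gives the upper bounds. Section 4 obtains three auxiliary lower bounds by classical means. Section 5 contains the main construction. In Section 6, we prove (3) and (4) and apply the construction to minimization. Section 7 summarizes the results and states what remains open.

## 2. Formalization of the Descent Direction Problem

Let $G\subset\mathbb R^n$ be convex and compact, with $0\notin G$, and let $\eta$ be its shortest vector. Following [8], we use these characteristics:

1. $\rho=\|\eta\|$ and $R=\max_{g\in G}\|g\|$;
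2. $s^*=\eta/\rho^2$;
3. $M(G)=\max_{g\in G}(s^*,g)$, the relative thickness;
4. $V(G)=\rho/R$.

Thus, $1\le(s^*,g)\le M(G)\le1/V(G)$ on $G$. We write $S(G)$ for the solution set of (1).

**Assumption 1.** *The set $G$ satisfies $M(G)\le M$ and $V(G)\ge V$, where $M>1$ and $V\in(0,1]$ are known to the algorithm.*

Throughout, $\alpha=M/(M-1)$ and $\beta=2\alpha$.

Let $0\le\theta\le1$. A *$\theta$-oracle* accepts a query $s\in S(G)$. For any other query, it returns $g\in G$ such that

$$(s,g)\le0,\qquad (s,g)\le(1-\theta)\min_{g'\in G}(s,g')+\theta\max_{g'\in G}(s,g'). \tag{5}$$

Its choice among admissible answers may depend on $G$ and on earlier queries. The model of [8] is $\theta=1$, while $\theta=0$ gives a most violating subgradient.

Let $N_\theta$ be the least $T$ for which some deterministic algorithm has a query accepted within $T$ calls, for every $G$ satisfying Assumption 1 and every $\theta$-oracle. Define $N_\theta^{\rm ran}$ in the same way for randomized algorithms with success probability at least $1/2$. Computation and memory are unrestricted. Both quantities are nondecreasing in $\theta$, and $N^{\rm ran}_\theta\le N_\theta$.

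The following observation controls the thickness of our examples.

**Lemma 1.** *Let $0<\delta<1$. Suppose that $|(z,g)-1|\le\delta$ on $G$ and that $(1-\delta)z/\|z\|^2\in G$. Then $\rho=(1-\delta)/\|z\|$ and $M(G)\le(1+\delta)/(1-\delta)$.*

**Proof.** Every $g\in G$ has $\|g\|\ge(1-\delta)/\|z\|$, and the specified vector attains equality. Hence, $s^*=z/(1-\delta)$. □

## 3. Learning Algorithm with Space Dilation and a Preliminary Choice of Metric

The learning process of [6,8] starts from $s_0=0$. After receiving the answer $g_k$ to $s_k$, it sets $\kappa_k=(g_k,H_kg_k)$ and

$$s_{k+1}=s_k+\frac{1-(s_k,g_k)}{\kappa_k}H_kg_k,\qquad H_{k+1}=H_k-\Big(1-\frac1{\alpha^2}\Big)\frac{H_kg_kg_k^TH_k}{\kappa_k}. \tag{6}$$

We repeat its known analysis in a form that permits $H_0\ne I$.

**Lemma 2.** *Let $M\le2$, and let a vector $s^*$ satisfy $1\le(s^*,g)\le M$ on $G$. Suppose that $A_0=H_0^{-1}$ is positive definite and*

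$$\det A_0=1,\quad (s^*,A_0s^*)\le X,\quad \max_{g\in G}\|g\|^2\le Y,\quad \operatorname{tr}A_0\le nXY.$$

*Then process (6) receives at most $n(2+\ln(XY)/\ln\alpha)$ violating subgradients.*

**Proof.** Put $A_k=H_k^{-1}$ and $\Delta_k=s^*-s_k$. Then $A_{k+1}=A_k+(\alpha^2-1)g_kg_k^T/\kappa_k$, so $\det A_k=\alpha^{2k}$. With $b=(s^*,g_k)$ and $a=(\Delta_k,g_k)\ge b\ge1$, substitution gives

$$(\Delta_{k+1},A_{k+1}\Delta_{k+1})-(\Delta_k,A_k\Delta_k)=\frac{\alpha^2(b-1)^2-a^2}{\kappa_k}\le0,$$

because $\alpha(b-1)\le b$. The Cauchy–Schwarz inequality now gives $1\le a^2\le X\kappa_k$. Each step therefore increases the trace by at most $(\alpha^2-1)XY$. If $x=k/n\ge1$, the inequality between the geometric and arithmetic means of the eigenvalues yields

$$\alpha^{2x}\le XY\big(1+x(\alpha^2-1)\big)\le XY\alpha^{x+2},$$

where we used $\alpha\ge2$. The claim follows. □

To remove the dependence on $V$, we first choose coordinates by the successive width construction of Betke and Henk [17].

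**Algorithm 1.** Choice of coordinates.

1. Set $U=\mathbb R^n$ and $m=0$.
2. If $m=\dim U$, output the map $Pg=((r_1,g),\dots,(r_m,g))$ and stop.
3. Choose a nonzero $s\in U$ orthogonal to $g^1,\dots,g^m$. Query $s$ and $-s$, and stop if either is accepted. Let $g$ be the answer with the larger value of $|(s,g)|$.
4. If $(s,g)=0$, replace $U$ by $U\cap s^\perp$. Otherwise, increase $m$ by one and set $g^m=g$, $r_m=s/(s,g)$. Go to step 2.

**Theorem 1.** *With absolute implied constants,*

$$N_1=O\Big(n+\frac{n\ln(1/V)}{\ln\beta}\Big),\qquad N_{1/4}=O\Big(n+\frac{n\ln(nM)}{\ln\beta}\Big).$$

**Proof.** Consider Algorithm 1 with a $1/4$-oracle. By (5), the value $|(s,g)|$ at step 3 is at least half of its maximum over $G$. Hence, $G\subset U$ throughout, and $PG\subset[-2,2]^m$. At most $2n$ calls are made. The matrix with columns $Pg^i$ is triangular with unit diagonal, so $P$ is a bijection of the final space $U$ onto $\mathbb R^m$.

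A query $s'$ for $PG$ is implemented as the query $P^Ts'$ for $G$. There is also a vector $\tilde s$ with $(\tilde s,Pg)=(s^*,g)\in[1,M]$ on $G$.

Let $M\le2$, so that $\ln\beta\le2\ln\alpha$. The first bound is Lemma 2 with $A_0=I$, $X=\rho^{-2}$ and $Y=R^2$. For the second, apply that lemma to $PG$ and $\tilde s$ in dimension $m$, with

$$A_0=\sum_{i=1}^mPg^i(Pg^i)^T,\qquad X=mM^2,\qquad Y=4m.$$

Let $M>2$, so that $2<\beta<4$. We query the centroid $s$ of a convex body and retain its part in $\{y:(y,g)\ge(s,g)\}$. No solution is removed. By Grünbaum's theorem [18], a halfspace whose boundary passes through the centroid contains at most a fraction $1-1/e$ of the volume.

For the first bound, start from the unit ball. It contains the open ball of radius $V/2$ about $\eta/(2\rho)$, which consists of solutions. For the second, work with $PG$ and start from $\{y:|(y,Pg^i)|\le M+1\ \forall i\}$, of volume $(2M+2)^m$. It contains the set $\{y:\|y-\tilde s\|_1<1/2\}$, which consists of solutions and has volume $1/m!$. Comparing volumes proves both bounds. □

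## 4. Lower Bounds on Sets with Hidden Signs

The examples of this section adapt the classical technique of [9,10] to the characteristics $M$ and $V$.

**Lemma 3.** *Let $G$ depend on $J$ independent uniform signs and always satisfy Assumption 1. Suppose that a $\theta$-oracle processes each query by inspecting unseen signs one at a time, as long as any remain. Suppose that each inspection stops the processing with conditional probability at least $1/2$, and that it then yields an answer satisfying (5) and determined by the query and the signs seen. Then $N_\theta^{\rm ran}\ge J/4$.*

**Proof.** A query uses at most two inspections in expectation. It can be accepted only after all signs have been seen. By Markov's inequality, the probability of success in $T$ calls, averaged over the signs, is at most $2T/J$. □

**Example 1 (flat sets).** Let $G=\operatorname{conv}\{\sigma_1e_1,\dots,\sigma_ne_n\}$, where $e_i$ are the coordinate vectors and $\sigma_i=\pm1$. Then $M(G)=1$ and $V(G)=n^{-1/2}$. Inspect the unseen signs in order of decreasing $|s_i|$, and stop when $\sigma_is_i\le0$. The minimum of $(s,g)$ over $G$ is then attained at a known vertex. Thus,

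$$N_0^{\rm ran}\ge n/4\qquad\text{for }V\le n^{-1/2}. \tag{7}$$

From now on, we write vectors as $s=[s^0,\bar s]\in\mathbb R\times\mathbb R^{n-1}$. In the next two examples, $n$ is large, $V\le1/n$, and the signs are $\sigma_{ij}$, with $1\le i\le n-1$ and $1\le j\le L$. We call $j$ the level.

**Example 2 (arbitrary violating subgradients).** Let $M\le2$ and $\delta=(M-1)/(M+1)=1/(\beta-1)$. Define

$$c_{ij}=\sum_{l=1}^j\sigma_{il}\beta^{1-l},\qquad z=[1,(c_{iL})_i],\qquad g_{ij}=\sigma_{ij}\beta^{j-1}[-c_{i,j-1},e_i].$$

Then $|(z,g_{ij})-1|\le\sum_{l\ge1}\beta^{-l}=\delta$. Let $G$ be the convex hull of all $g_{ij}$ and $(1-\delta)z/\|z\|^2$. Since $|c_{ij}|\le4/3$, Lemma 1 gives $M(G)\le M$ and $V(G)\ge\beta^{1-L}/(4\sqrt n)$. We may therefore take $L=1+\lfloor\log_\beta(1/(4\sqrt nV))\rfloor$.

Inspect the unseen signs level by level, stopping when $(s,g_{ij})\le0$. Each $g_{ij}$ is a known vector multiplied by a fresh sign, so Lemma 3 applies. Since $1/(4\sqrt nV)\ge V^{-1/4}$ for large $n$,

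$$N_1^{\rm ran}=\Omega\big(n+n\ln(1/V)/\ln\beta\big). \tag{8}$$

For $M>2$, the example with $M=2$ gives the same conclusion.

**Example 3 (thick sets).** Let $M\ge n$, $Z=\min\{1/V,M\}$ and $L=\lfloor\log_{15}(Z/\sqrt n)\rfloor$. Put $c_{ij}=\sum_{l=1}^j\sigma_{il}5^{1-l}$ and

$$F_{ij}(s)=15^{1-j}\Big(5^{j-1}|\bar s_i-c_{ij}s^0|-\frac{s^0}2\Big),\qquad F=\max_{i,j}F_{ij}.$$

Define the polytope $G$ by $\min_{g\in G}(s,g)=-F(s)$. Then $R\le3$. The vector $z=[1,(c_{iL})_i]$ satisfies $F(z)\le-15^{1-L}/4$ and $\|z\|\le5\sqrt n/4$. Hence, $V(G)\ge15^{-L}/\sqrt n\ge1/Z$, and Assumption 1 holds.

Inspect the unseen signs level by level, ordering each level by decreasing $|\bar s_i-c_{i,j-1}s^0|$. Stop when $\sigma_{ij}s^0(\bar s_i-c_{i,j-1}s^0)\le0$. At that moment,

$$5^{j-1}|\bar s_i-c_{ij}s^0|=5^{j-1}|\bar s_i-c_{i,j-1}s^0|+|s^0|,$$

so $F_{ij}(s)$ dominates all unseen terms of level $j$.

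Let $v$ be the largest known term and $v'=15^{j-1}v$. Then $v'\ge|s^0|/2$, and $5^{j-1}|\bar s_{i'}-c_{i'j}s^0|\le2v'$ for every $i'$. For $l>j$, we have $|c_{i'l}-c_{i'j}|\le5^{1-j}/4$, and consequently

$$F_{i'l}(s)\le15^{j-l}\big(\tfrac52\,5^{l-j}+1\big)v\le v.$$

Thus, $F(s)=v\ge0$ is attained by a known term. Lemma 3 gives

$$N_0^{\rm ran}=\Omega\big(n\ln\min\{1/V,M\}\big)\qquad\text{for }M\ge n. \tag{9}$$

## 5. Construction of Hard Thin Sets

The sets of Example 2 are thin, but their later vectors are long, and a $0$-oracle would disclose them early. Example 3 conceals the later vectors by shrinking them, which makes the set thick. We now keep the vectors long and conceal them behind an additional convex set, which must itself be thin.

The use of a concealing term is related to the wall function of Bubeck et al. [19]. The freezing of constraints in step 2(iii) below is borrowed from the discrepancy walk of Lovett and Meka [20].

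Let $\omega=n^{1/12}$ and $9/\omega\le\delta\le1/3$. Set

$$q=9/\delta,\qquad L=\lfloor\ln\omega/\ln q\rfloor,\qquad k=\lfloor n/16\rfloor,\qquad T=kL. \tag{10}$$

The $T$ calls are divided into $L$ stages. Call $t$ belongs to stage $j(t)=\lceil t/k\rceil$, and $j(0)=0$. For $1\le j\le L$ and $0\le t\le T$, put

$$h_j=\omega^{-7}q^{1-j},\qquad \varphi_j=3-\frac jL,\qquad \varepsilon_t=\frac\delta2\Big(1+\frac{j(t)}L\Big).$$

Since $27\le q\le q^L\le\omega$, we have

$$L\le\omega,\qquad h_j\ge27\omega^{-8},\qquad 2\le\varphi_j\le3,\qquad 4/\omega\le\varepsilon_t\le\delta. \tag{11}$$

We construct a walk $z_t=[1,w_t]$ starting at $z_0=c=[1,0]$. Its endpoint will solve (1). The walk defines a decreasing sequence of symmetric convex bodies

$$D_t=\{d\in\mathbb R^n:\ \|\bar d\|\le\omega^4,\ \ |(d,z_i)|\le\varepsilon_i\ \text{ for }0\le i\le t\}.$$

**Algorithm 2.** Answer to the query $s_t$, where $j=j(t)$.

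1. Choose $d_t\in D_{t-1}$ maximizing $(d,s_t)$, and put $\nu_t=(d_t,s_t)$.
2. Let $U_t$ be the sum of the vectors $u_i$, $i<t$, of the current stage. Let $E_t\subset\mathbb R^{n-1}$ be the orthogonal complement of the following vectors:
   - (i) $u_i$, for $i<t$ in the current stage;
   - (ii) $w_{t-1}$, and $w_i$ for all $i<t$ divisible by $L$;
   - (iii) those $u_i$ from earlier stages for which $|(u_i,U_t)|\ge j-j(i)$;
   - (iv) $\bar s_i$ and $\bar d_i$, for $i\le t$ in the current stage.
3. Draw $u_t$ uniformly from the unit sphere of $E_t$. Set
$$w_t=w_{t-1}+h_ju_t,\qquad b_t=\varphi_j[1,-u_t/h_j].$$
4. Among $d_t,\pm b_1,\dots,\pm b_t$, choose $a_t$ with the largest product $v_t=(a_t,s_t)$. Return $g_t=c-a_t$.

All nonrandom choices are made by fixed measurable rules. The learning algorithm is extended arbitrarily to sequences of answers on which it is undefined.

**Lemma 4.** *At every call, $\dim E_t\ge n/2$.*

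**Proof.** By (i), the vectors of each stage are orthonormal, and so $\|U_t\|^2\le k$. By Bessel's inequality, stage $j-l$ contributes at most $k/l^2$ vectors to (iii). The four lists therefore contain at most $k$, $k+1$, $2k$ and $2k$ vectors. Thus, $\dim E_t\ge n-2-6k\ge n/2$. □

After the last call, define

$$z=z_T,\quad p=c-\frac{(1-\delta)z}{\|z\|^2},\quad K=\operatorname{conv}\big(D_T\cup\{\pm p,\pm b_1,\dots,\pm b_T\}\big),\quad G=c+K. \tag{12}$$

The body $K$ is symmetric and has nonempty interior. Its support function $f_K(s)=\max_{a\in K}(s,a)$ is therefore a norm. We first check that $G$ is thin.

**Lemma 5.** *For every outcome of Algorithm 2,*

$$f_K(z)\le\delta,\qquad M(G)\le\frac{1+\delta}{1-\delta},\qquad V(G)\ge n^{-2/3}.$$

**Proof.** We have $|(d,z)|\le\delta$ on $D_T$, and $(p,z)=\delta$. Consider $b_t$, put $j=j(t)$, and let $W_l$ be the sum of the vectors $u_i$ of a stage $l>j$.

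During stage $l$, the product of $u_t$ with the partial sum changes by at most one per call. Once its absolute value reaches $l-j$, rule (iii) keeps it constant. Hence, $|(u_t,W_l)|\le l-j+1$. Moreover, $u_t$ is orthogonal to $w_{t-1}$ and to the later vectors of its own stage. It follows that

$$|(b_t,z)|=\varphi_j\Big|\sum_{l>j}q^{j-l}(u_t,W_l)\Big|\le3\sum_{m\ge1}(m+1)q^{-m}\le\frac9q=\delta.$$

Thus, $f_K(z)\le\delta$. Since $(c,z)=1$ and $c-p\in G$, Lemma 1 gives the bound on $M(G)$.

Orthonormality within stages also gives

$$\|w_t\|\le\sqrt k\sum_jh_j\le\frac1{2\omega}. \tag{13}$$

Therefore, $\rho=(1-\delta)/\|z\|\ge1/2$. Finally, $\|d\|\le1+\omega^4$ on $D_T$, $\|b_t\|\le3+\omega^8/9$ and $\|p\|\le2$. Hence, $R\le\omega^8/2$ and $V(G)\ge\omega^{-8}=n^{-2/3}$. □

It remains to show that the answers are consistent with the final set $G$. The body $D_{t-1}$ is the polar of

$$\operatorname{conv}\big(\{[0,y]:\|y\|\le\omega^{-4}\}\cup\{\pm z_i/\varepsilon_i:i<t\}\big).$$

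By the bipolar theorem, $\nu_t$ is the gauge of this convex hull at $s_t$. We can therefore choose, before drawing $u_t$, a representation

$$s_t=\sum_{i<t}\lambda_{ti}z_i+[0,y_t],\qquad \sum_{i<t}\varepsilon_i|\lambda_{ti}|+\omega^4\|y_t\|\le\nu_t. \tag{14}$$

**Lemma 6.** *With probability at least $3/4$, all of the following inequalities hold for indices between $1$ and $T$:*

$$|(u_\tau,u_t)|\le\omega^{-5}\quad(t<\tau),\qquad |(u_\tau,y_t)|\le\omega^{-5}\|y_t\|\quad(t\le\tau), \tag{15}$$

$$|(d_t,z_\tau-z_{t-1})|\le\omega^{-2}\quad(t\le\tau). \tag{16}$$

**Proof.** A coordinate of a uniform unit vector in dimension $m$ has even moments

$$\frac{(2l-1)!!}{m(m+2)\cdots(m+2l-2)}\le\frac{(2l-1)!!}{m^l}.$$

By Lemma 4, for every vector $y$ determined before $u_\tau$ is drawn,

$$\mathbb E\big[e^{\lambda(u_\tau,y)}\mid\text{past}\big]\le e^{\lambda^2\|y\|^2/n}\qquad(\lambda\in\mathbb R). \tag{17}$$

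A bound $\mathbb Ee^{\lambda\xi}\le e^{B\lambda^2}$ for all $\lambda$ implies $\Pr(|\xi|>x)\le2e^{-x^2/(4B)}$. Each inequality in (15) therefore fails with probability at most $2e^{-\omega^2/4}$.

For (16), apply (17) successively to the terms of $\sum_{i=t}^{\tau}h_{j(i)}(\bar d_t,u_i)$. We may take $B=\omega^8k\sum_jh_j^2/n\le\omega^{-6}$, which gives the same failure bound. Since $T\le\omega^{13}$ and $\omega\ge27$, the total failure probability is at most $6T^2e^{-\omega^2/4}\le1/4$. □

The next lemma shows that the long components of future vectors contribute very little at earlier queries.

**Lemma 7.** *If (15) holds, then, for $t\le\tau\le T$,*

$$|(b_\tau,s_t)-\varphi_{j(\tau)}s_t^0|\le\frac{\nu_t}{9\omega},\qquad |(p,s_t)|\le\max\Big\{|s_t^0|,\frac{\nu_t}{2\omega}\Big\}. \tag{18}$$

**Proof.** Let $i<t$. By (ii), $u_\tau$ is orthogonal to $w_{L\lfloor i/L\rfloor}$. This point differs from $w_i$ by fewer than $L$ steps, each of length at most $\omega^{-7}$. By (11) and (15),

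$$|(u_\tau,w_i)|\le L\omega^{-12}\le\omega^{-9}\varepsilon_i.$$

Together with (14) and the second part of (15), this gives $|(u_\tau,\bar s_t)|\le\omega^{-9}\nu_t$. Multiplication by $\varphi_{j(\tau)}/h_{j(\tau)}\le\omega^8/9$ proves the first inequality.

By (11) and (13), $\|w_i\|\le\varepsilon_i$. Hence, (14) gives $\|\bar s_t\|\le\nu_t$. The vector $p$ is a convex combination of $c$ and $[0,-w_T]$, so (13) proves the second inequality. □

**Theorem 2.** *Let $9n^{-1/12}\le\delta\le1/3$ and*

$$T=\Big\lfloor\frac n{16}\Big\rfloor\Big\lfloor\frac{\ln n}{12\ln(9/\delta)}\Big\rfloor.$$

*(a) For every deterministic algorithm, there are a set $G=c+K$ of the form (12), satisfying the bounds of Lemma 5, and a $0$-oracle for $G$ under which*

$$f_K(s_t)\ge2|(c,s_t)|,\qquad t=1,\dots,T. \tag{19}$$

*In particular, none of the first $T$ queries is accepted.*

*(b) For every randomized algorithm, there are a set satisfying the same bounds and an $n^{-1/12}$-oracle under which, with probability at least $3/4$, none of the first $T$ queries is accepted.*

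**Proof.** (a) Run the algorithm against Algorithm 2, and fix an outcome satisfying (15) and (16). Fix $t$ and put $j=j(t)$. We prove that $a_t\in K$ and $f_K(s_t)=v_t$.

For the first assertion, it suffices to show that $d_t\in D_T$. The constraints with indices below $t$ hold by the choice of $d_t$. If $\tau\ge t$ belongs to stage $j$, rule (iv) gives

$$|(d_t,z_\tau)|=|(d_t,z_{t-1})|\le\varepsilon_{t-1}\le\varepsilon_\tau.$$

If $\tau$ belongs to a later stage, then (16) and $\delta/(2L)\ge\omega^{-2}$ give

$$|(d_t,z_\tau)|\le\varepsilon_{t-1}+\omega^{-2}\le\varepsilon_\tau.$$

For the second assertion, we compare $v_t$ with the products of $s_t$ and all the generators in (12). By (iv), $(b_\tau,s_t)=\varphi_js_t^0$ whenever $\tau\ge t$ belongs to stage $j$. Taking $\tau=t$, we obtain

$$v_t\ge\max\{\nu_t,\ \varphi_j|s_t^0|\}. \tag{20}$$

Thus, $|(b_\tau,s_t)|\le v_t$ for these $\tau$, and the same holds for $\tau<t$ by step 4. For $\tau$ in a later stage, (18) and (20) give

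$$|(b_\tau,s_t)|\le\Big(\varphi_j-\frac1L\Big)|s_t^0|+\frac{\nu_t}{9\omega}\le\Big(1-\frac1{3L}+\frac1{9\omega}\Big)v_t\le v_t.$$

Also, $|(p,s_t)|\le v_t$ by (18) and (20). Finally, $(d,s_t)\le\nu_t\le v_t$ on $D_T\subset D_{t-1}$. Hence, $f_K(s_t)=v_t$.

Since $K=-K$, the answer $g_t=c-a_t$ minimizes $(s_t,g)$ over $G$. The minimum is $s_t^0-v_t\le0$. All $T$ answers are therefore those of a $0$-oracle for the fixed set $G$, and (20) implies (19).

(b) Omit rule (iv), and replace $d_t$ in step 4 by $(1-1/(4\omega))d_t$. Lemmas 4–7 remain valid, because their proofs do not use the orthogonality imposed by (iv). The vectors $u_t$, and hence $G$, are now independent of the algorithm's random choices.

Suppose that (15) and (16) hold. For $\tau\ge t$, (11) gives

$$|(d_t,z_\tau)|\le\varepsilon_\tau+\omega^{-2}\le\Big(1+\frac1{4\omega}\Big)\varepsilon_\tau.$$

The shortened vector $d_t$ therefore belongs to $D_T$, and $a_t\in K$. Step 4 also gives $\nu_t\le(1+1/\omega)v_t\le2v_t$. Applying (18) first to $\tau=t$ and then to $\tau>t$, we obtain

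$$\varphi_j|s_t^0|\le\Big(1+\frac2{9\omega}\Big)v_t,\qquad |(b_\tau,s_t)|\le\Big(1+\frac4{9\omega}\Big)v_t.$$

In particular, $|s_t^0|\le v_t$, and $|(p,s_t)|\le v_t$ by (18). Consequently,

$$v_t\le f_K(s_t)\le(1+1/\omega)v_t.$$

The product $(s_t,g_t)=s_t^0-v_t$ is nonpositive and exceeds its minimum over $G$ by at most $f_K(s_t)/\omega$. The range of $(s_t,g)$ over $G$ has length $2f_K(s_t)$, so (5) holds with $\theta=1/\omega$.

By Lemma 6 and averaging, some fixed sequence $u_1,\dots,u_T$ makes all answers admissible with probability at least $3/4$ over the algorithm's choices. Fix this sequence. The required oracle follows the modified step 4 while its answers are admissible, and acts as a $0$-oracle otherwise. □

## 6. Optimal Number of Subgradients and Its Relationship with Minimization

We write $\asymp$ for equality up to absolute constant factors.

**Theorem 3.** *There is an absolute constant $n_0$ such that, for $n\ge n_0$, $M>1$ and $0<V\le1/n$,*

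$$N_1\asymp N_1^{\rm ran}\asymp n\Big(1+\frac{\ln(1/V)}{\ln\beta}\Big),$$

$$N_\theta\asymp n\Big(1+\frac{\ln\min\{1/V,nM\}}{\ln\beta}\Big)\qquad(0\le\theta\le1/4).$$

*The second formula also holds for $N_\theta^{\rm ran}$ if, in addition, $\theta\ge n^{-1/12}$ or $M\ge n$.*

**Proof.** Theorem 1 and monotonicity in $\theta$ give the upper bounds. The first lower bound is (8). For $M\ge n$, the second follows from (9), since $\min\{1/V,nM\}\le\min\{1/V,M\}^2$ and $\beta>2$.

Let $M<n$. It suffices to prove a lower bound of order $n(1+\ln n/\ln\beta)$. Put $\delta=\min\{(M-1)/(M+1),1/3\}$. Then

$$q=9/\delta=9\max\{\beta-1,3\}\le18\beta\le\beta^6.$$

If $q>n^{1/12}$, then $\ln n/\ln\beta<72$, and (7) suffices. Otherwise, Theorem 2 applies, its sets satisfy Assumption 1, and

$$L\ge\max\Big\{1,\frac{\ln n}{144\ln\beta}\Big\}.$$

This proves the remaining claims. □

These bounds apply directly to minimization. The strongly convex function $f(x)=\max_{g\in G}(g,x)+\|x\|^2/2$ has $\partial f(0)=G$, and $f(x)<f(0)$ implies $-x\in S(G)$. When $-x\notin S(G)$, one call to a $0$-oracle supplies the value and a subgradient of $f$ at $x$. Any deterministic first-order method may therefore need $N_0$ evaluations to obtain its first value below $f(0)$.

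The symmetry of $K$ gives a further consequence, in which neither $M$ nor $V$ appears.

**Theorem 4.** *Fix $C>1$, and let $c\ne0$ be known. Each of the following problems has deterministic oracle complexity $\Theta(n\ln n)$ as $n\to\infty$, with constants depending only on $C$.*

*(a) Given exact values and subgradients of an unknown norm $F$ on $\mathbb R^n$, find $x$ with $(c,x)=1$ and $F(x)\le CF^*$, where $F^*=\min\{F(y):(c,y)=1\}$.*

*(b) Given an exact linear optimization oracle for an unknown origin-symmetric convex body $K$, distinguish $c\in K$ from $c\notin CK$.*

**Proof.** For $F=f_K$, the two oracles are equivalent. Each returns a maximizer $a\in K$ of $(s,a)$, and $F(s)=(s,a)$.

For the lower bounds, change coordinates so that $c=[1,0]$, and use Theorem 2(a) with $\delta=1/(3C)$. Then $F^*\le f_K(z)\le\delta$. In problem (a), treat the output as one more query. If fewer than $T$ calls precede it, (19) gives $F(x)\ge2>CF^*$.

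In problem (b), $c\notin CK$ because $(c,z)=1>Cf_K(z)$. By (19), the first $T$ answers are also valid for $\operatorname{conv}(K\cup\{\pm c\})$, which contains $c$. The two cases therefore cannot be distinguished in $T$ calls.

For the upper bounds, apply the construction of Algorithm 1 to $K$, using exact maximizers. In the resulting coordinates, $K\subset[-1,1]^n$, and $K$ contains known vectors $a^1,\dots,a^n$ with determinant one. The unit ball $B$ of $F$ then contains the unit $\ell_1$-ball and lies in $Q=\{x:|(x,a^i)|\le1\ \forall i\}$. Thus, $\operatorname{vol}Q/\operatorname{vol}B\le n!$.

Run the center of gravity method from $Q$. At a centroid $x\notin B$, cut by a subgradient of $F$, retaining $B$. At a centroid $x\in B$, retain $\{y:(c,y)\ge(c,x)\}$. Let $x^*$ maximize $(c,\cdot)$ on $B$, so that $(c,x^*)=1/F^*$, and put $\varepsilon=(1-1/C)/2$.

After $O(n\ln(n/\varepsilon))$ steps, the remaining volume is below $\varepsilon^n\operatorname{vol}B$. Some point of $(1-\varepsilon)x^*+\varepsilon B\subset B$ has then been removed, necessarily by a cut of the second kind. The best centroid $x\in B$ therefore satisfies $(c,x)\ge(1-2\varepsilon)/F^*$, and $x/(c,x)$ solves (a).

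Finally, $c\in K$ means $F^*\ge1$, whereas $c\notin CK$ means $F^*<1/C$. Evaluating $F$ at a solution of (a) distinguishes these cases. □

## 7. Conclusions

For large $n$ and $V\le1/n$, estimate (2) has the optimal order when $M\le2$ and the learning vectors are arbitrary violating subgradients. This remains true against randomized algorithms. With most violating subgradients and $M\le2$, a preliminary choice of metric costing $2n$ calls gives the space dilation process a bound independent of $V$.

No deterministic algorithm improves on the order (4). In particular, the linear bound for flat sets does not extend to any fixed thickness $M>1$. If $V$ is unrestricted, $O(n)$ calls suffice precisely when $M-1\le n^{-\Omega(1)}$.

The lower bound for thin sets is asymptotic, and its constants have not been optimized. For randomized algorithms, we proved it only when the oracle may make a relative error of $n^{-1/12}$. Whether randomization can remove the factor $\ln n$ with an exact oracle remains open.
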